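# UNEQUAL CLUSTERS CAN GIVE ROOT-n DENSITY ESTIMATION IN THE ERROR COMPONENTS MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering is generally thought to reduce the information in a sample. This paper shows that for density estimation it can do the opposite. Each observation in $\mathbb R^d$ is taken to be a cluster effect plus an independent error, and the cluster sizes are fixed by design. The two component densities are unknown, are bounded with exponential tails, and have Sobolev smoothness $\alpha,\beta\ge0$ with $\alpha+\beta>0$. The minimax integrated mean squared error for the marginal density is determined, up to logarithmic factors, for every list of cluster sizes. For $n$ independent observations it is $n^{-1+d/(2(d+\alpha+\beta))}$. If $\alpha>0$ and $\beta>1$, an explicit estimator attains the parametric order $1/n$ in every dimension, under suitable power-law cluster sizes with bounded average. Under Zipf cluster sizes, the order $1/n$ is attainable up to logarithms whenever $\alpha+\beta>0$.

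*Key Words:* Cluster sampling; Convolution estimator; Density estimation; Minimax rate; Unbalanced design.

*JEL Classification:* C14, C42.

## 1. INTRODUCTION

The cost of cluster sampling is well understood for averages. Positive correlation within clusters inflates the variance, and unequal cluster sizes inflate it further (Kish (1965)). Breunig (2001) raised the corresponding question for densities, and studied how the window width of a kernel estimator should respond to clustering. Shimizu (2024) gives a general asymptotic theory of kernel estimators with growing and heterogeneous clusters. For mean functions in two-level models, Cai and Yuan (2011) and Horiguchi, Ma, and Szabó (2023) find that the optimal rate is the usual non-parametric one plus the reciprocal of the number of clusters. In this work clustering is at best harmless.

A kernel estimator, however, makes little use of the cluster labels. We ask how well the density can be estimated by any method, and which cluster sizes are best. We work in the error components model of Breunig's simulations (his equation (29)), with both component distributions unknown. Under the tail and smoothness assumptions (A2) and (A3) below, we obtain two results.

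Theorem 1 gives a closed-form estimator whose integrated mean squared error (IMSE) is $O(1/n)$. It requires cluster sizes with a sufficiently heavy tail, an error density with more than one derivative, and some smoothness of the effect density. No estimator achieves this order, over the same class, from $n$ independent observations.

Theorem 2 determines the minimax IMSE up to logarithmic factors, for all cluster sizes and all positive total smoothness. Within the power-law family, it shows that the threshold on the tail exponent in Theorem 1 is sharp. When the error density has at least one derivative, it also shows that equal clusters can improve on independent sampling by a power of $n$ but cannot reach the parametric rate.

The closest precedents are the root-$n$ convolution estimators of Frees (1994), Giné and Mason (2007), Escanciano and Jacho-Chávez (2012), and Schick and Wefelmeyer (2007, 2013). There the summands are observed, or are recovered consistently from a regression or a time series. Here the average cluster size may be bounded, so the effect of a typical cluster cannot be recovered.

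The component densities themselves are estimated by Horowitz and Markatou (1996), Li and Vuong (1998), Hall and Yao (2003), and Delaigle, Hall, and Meister (2008). From that literature we borrow the use of within-cluster differences to estimate the modulus of a characteristic function. Unlike deconvolution, our problem needs no lower bound on the characteristic function of either component. Recombining cluster means with residuals is familiar from the bootstrap (Davison and Hinkley (1997)), and Castillo and Loubes (2009) estimate a density of random shifts by first estimating each shift.

## 2. DENSITY ESTIMATION WITH UNEQUAL CLUSTERS

Consider $k$ clusters of non-random sizes $n_1,\dots,n_k\ge1$, with $n=\sum_c n_c$. We call this list the *design*. We observe, with their cluster labels,

$$x_{cj}=u_c+\varepsilon_{cj}\in\mathbb R^d,\qquad j=1,\dots,n_c,\quad c=1,\dots,k. \tag{1}$$

The effects $u_c$ have density $g$ and the errors have density $p$. The object of interest is the density $f=g*p$ of one observation. Let $G$, $P$ and $F=GP$ be the characteristic functions. Write $e_t(x)=\exp(\mathrm i\,t\cdot x)$ and $\langle t\rangle=(1+|t|^2)^{1/2}$. Assume that

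$$\text{all the }u_c\text{ and }\varepsilon_{cj}\text{ are independent,}\tag{A1}$$

$$E\varepsilon_{cj}=0,\qquad g(x)\le Me^{-|x|},\qquad p(x)\le Me^{-|x|},\tag{A2}$$

$$\int\langle t\rangle^{2\alpha}|G(t)|^2dt\le M,\qquad \int\langle t\rangle^{2\beta}|P(t)|^2dt\le M.\tag{A3}$$

Here $\alpha,\beta\ge0$ and $s=\alpha+\beta>0$. Let $\mathcal C$ be the class of pairs $(g,p)$ satisfying (A2) and (A3). We take $M$ so large that the standard normal pair $(\varphi,\varphi)$ satisfies these conditions with $M/2$ in place of $M$. Fix $\sigma^2\ge1$, depending only on $d$ and $M$, which bounds $E|\varepsilon_{cj}|^2$ on $\mathcal C$.

Constants $C$ and $c_0$ may change from line to line. They depend only on $d,\alpha,\beta,M$, and on $\gamma$ where it appears. The $L^2(\mathbb R^d)$ norm is $\|\cdot\|$, and $k(m)$ is the number of clusters with $n_c\ge m$.

Call a measurable map $\tau:(\mathbb R^d)^r\to\mathbb R^d$ a *locator* if adding $y$ to all its arguments adds $y$ to its value. Take two disjoint blocks $\mathbf x,\mathbf x'$ of $r$ observations from one cluster. Then $\tau(\mathbf x)=u+\Delta$, where $\Delta$ depends only on the errors in the first block. If $\chi$ is the characteristic function of $\Delta$, then

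$$\begin{aligned}A(t)&:=Ee_t(\tau(\mathbf x))=G(t)\chi(t),\\ B(t)&:=Ee_t(x'_j-\tau(\mathbf x))=P(t)\overline{\chi(t)},\\ H(t)&:=Ee_t(\tau(\mathbf x')-\tau(\mathbf x))=|\chi(t)|^2.\end{aligned}\tag{2}$$

These are means of observable quantities, and they satisfy the exact identity

$$HF=AB.\tag{3}$$

When $\tau$ is the sample mean, the inequality $\cos z\ge1-z^2/2$ gives

$$H(t)\ge1-\sigma^2|t|^2/r.\tag{4}$$

Thus (3) can be solved stably at frequency $t$ with clusters whose size is of order $|t|^2$. Few such clusters are needed, since an error in $A$ is multiplied by the small number $B$, and conversely.

For each $t$, put $r=\lceil4\sigma^2\langle t\rangle^2\rceil$ and $K=k(2r)$. In a cluster with $n_c\ge2r$, let $\bar x_c$ be the mean of the first $r$ observations and $\bar x_c'$ the mean of the next $r$. Summing over these $K$ clusters, define

$$\hat A=\frac1K\sum_c e_t(\bar x_c),\quad \hat B=\frac1{Kr}\sum_c\sum_{j=r+1}^{2r}e_t(x_{cj}-\bar x_c),\quad \hat H=\frac1K\sum_c\cos\big(t\cdot(\bar x'_c-\bar x_c)\big).$$

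Let $\ell=\log^2(e+|t|)$, $\theta=(\ell/K)^{1/2}$ and $\check A=\hat A\,1\{|\hat A|>2\theta\}$. The proposed estimator is

$$\hat f(x)=(2\pi)^{-d}\int e_{-t}(x)\hat F(t)\,dt,\qquad \hat F(t)=\frac{\check A\hat B}{\max(\hat H,1/2)},\tag{5}$$

with $\hat F(t)=0$ when $K=0$. It uses the variance bound $\sigma^2$. It involves no window width and no knowledge of $\alpha$ or $\beta$.

### Theorem 1

*Assume (A1)–(A3). Suppose that $1\le\gamma<\beta$, that $\gamma\le\alpha+1$, and that for some $\kappa>0$*

$$\max\{k(m),1\}\ge\kappa\,n\,m^{-\gamma}\quad\text{for all integers }m\ge1.\tag{6}$$

*Then $\sup_{\mathcal C}E\|\hat f-f\|^2\le C/(\kappa n)$.*

### Proof

Fix $t$ with $K\ge1$. By (4), $H\ge3/4$, so (3) gives

$$|\hat F-F|\le2|\check A||\hat B-B|+2|B||\check A-A|+2|F||\hat H-H|.$$

Put $Z=|\hat A-A|$. Then $|\check A-A|\le Z+2\theta$. If $Z\le\theta$ and $\check A\ne0$, then $|A|>\theta$. Hence in all cases $|\check A|\le2|A|+Z1\{Z>\theta\}$.

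Hoeffding's inequality gives $\Pr(Z>z)\le4e^{-Kz^2/4}$, and so $EZ^21\{Z>\theta\}\le C\ell e^{-\ell/4}/K$. Moreover $|\hat B-B|\le2$, and

$$EZ^2\le\frac1K,\qquad E|\hat H-H|^2\le\frac1K,\qquad E|\hat B-B|^2\le\frac{|P|^2+1/r}{K}.$$

Since $|A|\le|G|\le1$ and $|B|\le|P|$, it follows that

$$E|\hat F(t)-F(t)|^2\le\frac{C}{\max(K,1)}\left\{\ell|P(t)|^2+\frac{|G(t)|^2}{r}+\ell e^{-\ell/4}\right\}.\tag{7}$$

This also holds when $K=0$, because $|F|\le|P|$. By (6), the right side is at most

$$\frac C{\kappa n}\left\{\ell\langle t\rangle^{2\gamma}|P|^2+\langle t\rangle^{2\gamma-2}|G|^2+\ell\langle t\rangle^{2\gamma}e^{-\ell/4}\right\}.\tag{8}$$

The expression in braces has a bounded integral, by (A3) and because $e^{-\ell/4}$ decays faster than every power of $|t|$. Plancherel's theorem completes the proof. ∎

The leading example is the power-law design

$$n_c=\lfloor(k/c)^{1/\gamma}\rfloor,\qquad c=1,\dots,k.\tag{9}$$

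Here $k(m)=\lfloor km^{-\gamma}\rfloor$ for integer $m$. If $\gamma>1$, then $k\le n\le k\gamma/(\gamma-1)$. The average cluster size is therefore bounded, and (6) holds with $\kappa=(\gamma-1)/(2\gamma)$. An admissible $\gamma>1$ exists whenever $\alpha>0$ and $\beta>1$. In this case the estimator also has no asymptotic bias.

### Corollary 1

*Assume (A1)–(A3) and the design (9), with $1<\gamma<\beta$ and $\gamma\le\alpha+1$. For fixed $(g,p)$, as $k\to\infty$, $\sqrt n(\hat f-f)$ converges in distribution in $L^2(\mathbb R^d)$ to a centered Gaussian element.*

### Proof

We have $n/k\to\sum_{m\ge1}m^{-\gamma}$. On a ball $|t|\le T$, the block size $r$ takes finitely many values, and each ratio $n/K$ has a finite positive limit. Put

$$F_1=\{B(\hat A-A)+A(\hat B-B)-F(\hat H-H)\}/H.$$

By (A2), $G$ is real analytic, so $A(t)\ne0$ for almost every $t$. At such $t$, the threshold and the truncation in (5) are inactive except with exponentially small probability. Taylor's formula then gives $nE|\hat F-F-F_1|^2\to0$. By (8) and dominated convergence, the integral of this quantity over the ball tends to zero.

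Group the clusters by the value of $\min(n_c,2\max_{|t|\le T}r)$. This writes $\sqrt nF_1$ as a finite sum of independent normalized sums of i.i.d. bounded centered functions, multiplied by non-random step functions that converge uniformly. The Hilbert space central limit theorem therefore applies on the ball. Finally, (8) shows that $nE\int_{|t|>T}|\hat F-F|^2\to0$ as $T\to\infty$, uniformly in $n$. ∎

## 3. THE MINIMAX RISK OF AN ARBITRARY DESIGN

We now place no restriction on the cluster sizes. For real $m\ge1$, define

$$n^+(m)=\sum_{n_c\ge m}n_c,\qquad n^-(m)=\sum_{n_c<m}n_c,\qquad q(m)=\sum_{n_c<m}n_c^{1+d/2}.$$

With $a=\min(T^{-2\beta},1/m)$, $b=T^{-2\alpha}$ and the convention $1/0=\infty$, let

$$R=\sup_{T\ge1}\ \sup_{1\le m\le T^2}\ \min\left\{ab,\ \sqrt{\frac{ab}{n^-(m)}},\ \frac{T^d}{q(m)},\ \frac a{k(m)}+\frac b{n^+(m)}\right\}.\tag{10}$$

Taking $T=m=1$ shows that $R\ge1/k\ge1/n$.

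In (10), $a$ and $b$ are the energies of $p$ and $g$ on a set of frequencies of order $T$. The number $m$ is the cluster size from which $u_c$ can be located well enough for those frequencies. The four terms come, in order, from ignoring the frequencies, pooling the small clusters, partly locating the small clusters, and applying (3) to the large ones.

### Theorem 2

*Assume (A1)–(A3), with $\alpha,\beta\ge0$ and $\alpha+\beta>0$. There are $C$ and $n_0$, depending only on $d,\alpha,\beta,M$, such that for every design with $n\ge n_0$,*

$$\frac{R}{(\log n)^{C}}\ \le\ \inf_{\tilde f}\sup_{\mathcal C}E\|\tilde f-f\|^2\ \le\ (\log n)^{C}R,$$

*where the infimum is over all estimators.*

Throughout the proof $n$ is large and $L=(\log n)^2$. We write $X\lesssim Y$ for $X\le CL^CY$. A quantity is *negligible* if it is $O(n^{-\nu})$ for every $\nu$, uniformly over the design and all other arguments. The inequalities of Hoeffding and Bernstein may be found in Boucheron, Lugosi, and Massart (2013).

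### Proof of the upper bound

We use a minimum distance estimator in the spirit of Yatracos (1985), built on medians of means (see Lugosi and Mendelson (2019)). Three lemmas are needed. The first reduces the problem to the set

$$\Lambda=\{t\in L^{-1}\mathbb Z^d:|t|\le n^{1/s}\},$$

which has at most $n^C$ points. A vector $v\in\mathbb C^S$, with $S\subset\Lambda$, is identified with the function $v(x)=\sum_{t\in S}v_te_t(x)$.

**Lemma 1.** *Let $(g,p)$ and $(\tilde g,\tilde p)$ belong to $\mathcal C$. Then*

*(i) $\|f-\tilde f\|^2\le C\sum_\Lambda|F-\tilde F|^2+C/n$;*

*(ii) $\sum_\Lambda\{\langle t\rangle^{2\alpha}|G|^2+\langle t\rangle^{2\beta}|P|^2\}\le CL^d$;*

*(iii) $E|v(u+y)|^2+E|v(\varepsilon+y)|^2\le CL^d$ for every unit vector $v$ and every $y\in\mathbb R^d$.*

*Proof.* Let $0\le\rho\le1$ be smooth, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Put $h_L(x)=h(x)\rho(x/L)$. Its Fourier transform $\mathcal Fh_L$ is the convolution of $\mathcal Fh$ with $L^d\vartheta(L\,\cdot)$, for a fixed Schwartz function $\vartheta$. For fixed $\nu\ge0$ we have

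$$\sum_{t\in L^{-1}\mathbb Z^d}\langle t\rangle^{2\nu}|\vartheta(L(t-y))|\le C\langle y\rangle^{2\nu}.$$

The Cauchy–Schwarz inequality therefore gives

$$\sum_{t\in L^{-1}\mathbb Z^d}\langle t\rangle^{2\nu}|\mathcal Fh_L(t)|^2\le CL^d\int\langle y\rangle^{2\nu}|\mathcal Fh(y)|^2dy.\tag{11}$$

For $h=g$, $p$ or $f-\tilde f$ we have $|h(x)|\le Ce^{-|x|/2}$, so $h-h_L$ is negligible in $L^1$ and $L^2$. This proves (ii).

For (i), take $h=f-\tilde f$. Parseval's identity on $[-\pi L,\pi L]^d$ gives $\|h_L\|^2=(2\pi L)^{-d}\sum|\mathcal Fh_L(t)|^2$. By (11) with $\nu=s/2\le\max(\alpha,\beta)$, the terms outside $\Lambda$ contribute at most $C/n$.

Part (iii) follows from Parseval's identity, since the $2\pi L$-periodizations of $g$ and $p$ are bounded by $C$. ∎

The next lemma shows that a rough error density helps to locate the cluster effect.

**Lemma 2.** *For each non-empty $S\subset\Lambda$ and integer $1\le r\le n$, there is a set $\mathcal T(S,r)$ of at most $4^{|S|}+1$ locators, containing the sample mean and not depending on $(g,p)$, with the following property. Suppose that $|t|\le T$ and $0<\lambda/2\le|P(t)|^2\le\lambda$ on $S$, and that*

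$$r\ge\min\{2\sigma^2T^2,\ L^{2d+1}/(|S|\lambda)\}.$$

*Then some $\tau\in\mathcal T(S,r)$ has $\sum_S|\chi(t)|\ge|S|/4$.*

*Proof.* If $r\ge2\sigma^2T^2$, the sample mean works by (4).

To construct the other locators, write $N=|S|$. For $\omega\in\{\pm1,\pm\mathrm i\}^S$, let $\psi$ be the function $N^{-1/2}\operatorname{Re}\sum_S\omega_te_t$, truncated to $[-\sqrt r,\sqrt r]$. It is $2\pi L$-periodic and has Lipschitz constant at most $n^C$. Take a grid $\Gamma$ of at most $n^C$ points in a period cube, so fine that shifting the argument by a grid cell's diameter changes $\psi$ by at most $1/n$. Breaking ties in a fixed order, define

$$\tau_\omega(\mathbf x)=x_1+\arg\max_{y\in\Gamma}\sum_{j=1}^r\psi(x_j-x_1-y).$$

Now suppose that $r\ge L^{2d+1}/(N\lambda)$. Choose $\omega$ with $\operatorname{Re}(\omega_tP(t))\ge|P(t)|/\sqrt2$ on $S$, and put

$$\Psi(y)=\frac1r\sum_{j=1}^r\psi(\varepsilon_j-y),\qquad\Psi_0(y)=N^{-1/2}\operatorname{Re}\sum_S\omega_tP(t)e_{-t}(y).$$

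Truncation changes a number $z$ by at most $z^2/\sqrt r$. Hence Lemma 1(iii) gives $|E\Psi(y)-\Psi_0(y)|\le CL^d/\sqrt r$. The summands of $\Psi$ are bounded by $\sqrt r$ and have variance at most $CL^d$. Bernstein's inequality and a union bound over $\Gamma$ then yield

$$E\sup_y|\Psi(y)-\Psi_0(y)|\le CL^d/\sqrt r.$$

The error $\Delta$ of $\tau_\omega$ satisfies $\Psi(\Delta)\ge\Psi(0)-1/n$, by periodicity. Also $\Psi_0(0)\ge\frac12\sqrt{N\lambda}$. Therefore

$$\sqrt{\lambda/N}\sum_S|\chi(t)|\ \ge\ E\Psi_0(\Delta)\ \ge\ \tfrac12\sqrt{N\lambda}-CL^d/\sqrt r\ \ge\ \tfrac14\sqrt{N\lambda}.\qquad∎$$

Besides (2), we use the matrix

$$D(t',t)=E\big[e_{t'}(\tau(\mathbf x))\,e_t(x_j'-\tau(\mathbf x))\big]=G(t')P(t)\chi(t'-t),\qquad t',t\in S.\tag{12}$$

Its diagonal is exactly $F$, however small the cluster. Tildes will mark quantities computed under $(\tilde g,\tilde p)$.

**Lemma 3.** *There is an estimator $(\tilde g,\tilde p)$ with values in $\mathcal C$ such that, except with negligible probability, the following hold for all non-empty $S\subset\Lambda$, $r\le n$ and $\tau\in\mathcal T(S,r)$. With $\pi_S=\sum_S(|P|^2+|\tilde P|^2)$,*

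$$\sum_S|A-\tilde A|^2\lesssim\frac{|S|}{k(r)},\qquad\sum_S|B-\tilde B|^2\lesssim\frac{|S|(1+r\pi_S)}{n^+(2r)},\qquad\sum_S|H-\tilde H|^2\lesssim\frac{r|S|^2}{n^+(2r)},\tag{13}$$

$$\|D-\tilde D\|_{\rm op}^2\lesssim\frac{|S|(1+r\pi_S)}{r\,k(2r)}.\tag{14}$$

*Proof.* For each $S$, fix a $1/4$-net of the unit sphere of $\mathbb C^S$ with at most $9^{2|S|}$ points. For $v,w$ in the net, consider the statistics

$$\Phi_A=v(\tau(\mathbf x)),\quad\Phi_B=\frac1r\sum_{j=1}^rw(x'_j-\tau(\mathbf x)),\quad\Phi_H=v(\tau(\mathbf x')-\tau(\mathbf x)),\quad\Phi_D=\Phi_A\Phi_B.$$

Their means are $\sum v_tA(t)$, $\sum w_tB(t)$, $\sum v_tH(t)$ and $v^\top Dw$. Over all choices with $|S|=N$, there are at most $n^{CN}\le e^{NL}$ statistics.

Let $K_\Phi$ be the number of i.i.d. copies of $\Phi$ that we take from the sample. Using each cluster once gives $k(r)$ copies of $\Phi_A$ and $k(2r)$ copies of $\Phi_D$. The statistics $\Phi_B$ and $\Phi_H$ involve only the errors. Disjoint pairs of blocks therefore give independent copies even within a cluster, and there are $\sum_c\lfloor n_c/2r\rfloor\ge n^+(2r)/(4r)$ such pairs. Statistics with $K_\Phi=0$ are omitted.

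Write $|\Phi|_2^2=E|\Phi|^2$. Under any pair in $\mathcal C$, Lemma 1(iii) gives

$$|\Phi_A|_2^2\lesssim1,\qquad|\Phi_B|_2^2\lesssim\frac1r+\sum_S|P|^2,\qquad|\Phi_H|_2^2\le|S|,\qquad|\Phi_D|_2^2\lesssim|\Phi_B|_2^2.\tag{15}$$

For $\Phi_A$ and $\Phi_D$, condition on the errors and integrate over $u$. For $\Phi_B$, condition on $\Delta$. It is then an average of $r$ i.i.d. terms whose mean has squared modulus at most $\sum_S|P|^2$.

Put $z=2|S|L$. If $K_\Phi\ge\lceil8z\rceil$, split the copies into $\lceil8z\rceil$ equal groups, discarding the remainder. Let $\hat\Phi$ be the median of the group means, taken separately for real and imaginary parts. Otherwise let $\hat\Phi=0$. Then

$$\Pr\left(|\hat\Phi-E\Phi|>12|\Phi|_2\sqrt{z/K_\Phi}\right)\le2e^{-z}.$$

In the first case this follows from the inequalities of Chebyshev and Hoeffding. In the second it follows from $|E\Phi|\le|\Phi|_2$.

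Round both parts of $\hat\Phi$ to multiples of $n^{-2}$. Call a pair in $\mathcal C$ *compatible* if, with moments computed under that pair,

$$|\hat\Phi-E\Phi|\le20\,(|\Phi|_2+1/n)\sqrt{|S|L/K_\Phi}\quad\text{for every }\Phi.$$

Let $(\tilde g,\tilde p)$ be a compatible pair, or $(\varphi,\varphi)$ if there is none. The rounded statistics take finitely many values, so any choice based on them is measurable.

The true pair fails to be compatible with probability at most $2\sum_{N\ge1}e^{-NL}$. If it is compatible, apply the triangle inequality and (15), and maximize over the nets. The norms in (13) and (14) are at most twice the corresponding maxima, which proves the lemma. ∎

The loss is bounded on $\mathcal C$. It therefore suffices to show that $\tilde f=\tilde g*\tilde p$ satisfies $\|f-\tilde f\|^2\lesssim R$ on the event of Lemma 3. The argument is deterministic and symmetric in the two pairs.

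*Step 1: a homogeneous set of frequencies.* Discard the $t\in\Lambda$ with $|F-\tilde F|^2<1/(n|\Lambda|)$, which contribute at most $1/n\le R$. If none remain, Lemma 1(i) finishes the proof. Classify the others by the dyadic orders of

$$\langle t\rangle,\qquad|F-\tilde F|^2,\qquad\max(|G|,|\tilde G|)^2,\qquad\max(|P|,|\tilde P|)^2,$$

and by which of $|P|$ and $|\tilde P|$ is larger. All four quantities lie between $n^{-C}$ and $n^C$, so there are $O(\log^4n)$ classes.

Let $S$ be the class contributing most to $\sum|F-\tilde F|^2$, and put $N=|S|$. After exchanging the pairs if necessary, there are $T,\delta,\xi,\lambda$ such that on $S$

$$\tfrac T2\le\langle t\rangle\le T,\qquad\tfrac\delta2\le|F-\tilde F|^2\le\delta,\qquad\tfrac\xi2\le\max(|G|,|\tilde G|)^2\le\xi,$$

$$\tfrac\lambda2\le|P|^2\le\lambda,\qquad|\tilde P|\le|P|.$$

Put $\mathcal E=N\delta$, $a_S=N\lambda$ and $b_S=N\xi$. By Lemma 1,

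$$\|f-\tilde f\|^2\lesssim\mathcal E+1/n,\qquad a_S\lesssim T^{-2\beta},\qquad b_S\lesssim T^{-2\alpha}.$$

Since $\delta\le8\lambda\xi$, we also have

$$\mathcal E\le8a_Sb_S/N.\tag{16}$$

Let $r_*=\lceil\min\{2\sigma^2T^2,L^{2d+1}/a_S\}\rceil$ and $m=2r_*$. Then $m\le CT^2$, $ma_S\lesssim1$ and $\pi_S\le2a_S$.

*Step 2: small clusters.* Let $r\le r_*$ with $k(2r)\ge1$, and let $\tau$ be the sample mean. Partition $S$ into non-empty cells of diameter at most $\sqrt r/L$. This can be done with $\lesssim\min(N,T^dr^{-d/2})$ cells. Fix a cell $S'$, and consider the matrices (12) on $S'$.

By (A2), $E\exp(c_0\sqrt r|\Delta|)\le C$. Put $J=\lceil L\rceil$. For $|y|\le\sqrt r/L$, the Taylor polynomial of $\chi(y)$ of degree $J-1$ has error at most

$$|y|^JE|\Delta|^J/J!\le C(c_0L)^{-J},$$

which is negligible. The same holds for $\tilde\chi$. A polynomial of degree less than $J$ in $t'-t$ defines a matrix of rank at most $J^d$. Hence $D-\tilde D$ differs negligibly from a matrix of rank at most $2J^d$.

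The sum of the absolute diagonal entries of a matrix is at most its trace norm, and so at most its rank times its operator norm. Since $\delta\ge n^{-C}$, negligible terms can be absorbed, and (14) gives

$$|S'|^2\delta\le2\Big(\sum_{S'}|F-\tilde F|\Big)^2\lesssim\frac{|S'|}{r\,k(2r)}.$$

Dividing by $|S'|$ and summing over the cells,

$$\mathcal E\,r\,k(2r)\lesssim\min(N,T^dr^{-d/2}).$$

For $r=1$ and the sample mean we have $A=F$. The first bound in (13) therefore also gives $\mathcal Ek\lesssim N\lesssim T^d$. Every cluster with $2\le n_c<m$ has $2r\le n_c<4r$ for some $r\in\{1,2,4,\dots\}$ with $r\le r_*$. Summing over the $O(\log n)$ values of $r$ that occur,

$$\mathcal E\,n^-(m)\lesssim N,\qquad\mathcal E\,q(m)\lesssim T^d.\tag{17}$$

*Step 3: large clusters.* Suppose that $k(m)\ge1$, so that $r_*\le n$. Take the locator given by Lemma 2 for $r=r_*$. Jensen's inequality gives $\sum_SH^2=\sum_S|\chi|^4\ge N/256$. Applying (3) to both pairs,

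$$H(F-\tilde F)=(A-\tilde A)B+\tilde A(B-\tilde B)+(\tilde H-H)\tilde F.$$

On $S$ we have $|B|^2\le\lambda$, $|\tilde A|^2\le\xi$ and $|\tilde F|^2\le\lambda\xi$. Square, sum over $S$, and use (13) and $r_*a_S\lesssim1$:

$$\mathcal E\lesssim\frac{\lambda N}{k(m)}+\frac{\xi N}{n^+(m)}+\frac{\lambda\xi r_*N^2}{n^+(m)}\lesssim\frac{a_S}{k(m)}+\frac{b_S}{n^+(m)}.\tag{18}$$

This holds trivially if $k(m)=0$.

*Step 4: comparison with $R$.* Put $T'=\max(T,\sqrt m)\le CT$. The values $a,b$ attached to $(T',m)$ in (10) satisfy $a_S\lesssim a$ and $b_S\lesssim b$. Thus (16) bounds $\mathcal E$ by the first term of (10). The product of (16) and the first part of (17) gives the second term. The second part of (17) gives the third, and (18) gives the fourth. Hence $\mathcal E\lesssim R$. ∎

### Proof of the lower bound

We perturb the normal pair on a grid of high frequencies.

*Construction.* Choose $(T,m)$ at which the minimum in (10), denoted by $R_1$, is at least $R/2$. Since $1/(2n)\le R_1\le T^{-2s}$, we have $T\le n^C$. Put $N_0=\max\{1,R_1n^-(m)\}$. The first three terms of (10), together with $n^-(m)\le q(m)$, show that

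$$N_0R_1\le ab,\qquad N_0\le T^d.$$

Let $J=\lceil LN_0^{1/d}\rceil$ and $N=J^d$, so that $L^dN_0\le N\le(2L)^dN_0$. For $j\in\{1,\dots,J\}^d$, put $t_j=L^2T(\mathbf 1+j/J)$, where $\mathbf 1=(1,\dots,1)$. These points form a grid of spacing at least $L/2$, and $L^2T\le|t_j|\le CL^2T$. For $\omega\in\{\pm1\}^N$, define

$$h_\omega(x)=\sqrt{2/N}\sum_j\omega_j\big\{\cos(t_j\cdot x)-e^{-|t_j|^2/2}\big\}.$$

Then $h_\omega$ is even and $\int\varphi h_\omega=0$. It is periodic in each coordinate, with period and Lipschitz constant at most $n^C$. Hoeffding's inequality on a grid shows that at least half of all $\omega$ have $\sup|h_\omega|\le L$.

A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. Greedy selection thus gives a set $\Omega$ of at least $e^{N/8}/2$ vectors with $\sup|h_\omega|\le L$ and mutual Hamming distances at least $N/4$.

Put $Q=L^{4s+3}$ and $R_0=R_1/\{Q^2(2L)^d\}$, so that $NR_0\le ab/Q^2$. Below we choose positive $a_0,b_0$ with

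$$a_0b_0=NR_0,\qquad a_0\le a/Q,\qquad b_0\le b/Q.\tag{19}$$

For $\omega,\omega'\in\Omega$, let

$$g=\varphi(1+\zeta),\qquad p=\varphi(1+\eta),\qquad\zeta=\sqrt{b_0}\,h_\omega,\qquad\eta=\sqrt{a_0}\,h_{\omega'}.$$

Since $|\zeta|,|\eta|\le1/2$, these are densities satisfying (A2). Apart from a negligible multiple of $e^{-|t|^2/2}$, the transform of $\varphi h_\omega$ is

$$(2N)^{-1/2}\sum_j\omega_j\big\{e^{-|t-t_j|^2/2}+e^{-|t+t_j|^2/2}\big\}.$$

Its squared Sobolev norm of order $\nu$ is therefore at most $C(L^2T)^{2\nu}$. By (19), the perturbations have squared norms $O(L^{-3})$ in (A3), and so $(g,p)\in\mathcal C$.

On the unit ball around $t_j$, up to a negligible term,

$$F(t)=\tfrac12\sqrt{R_0/N}\;\omega_j\omega'_j\,e^{-|t-t_j|^2}.$$

Hence, if one of $\omega,\omega'$ is fixed and the other ranges over $\Omega$, the marginal densities are at mutual squared distances at least $c_0R_0$.

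Let $\Pi_r(g,p)$ be the law of a cluster of size $r$, and let KL denote Kullback–Leibler divergence.

**Lemma 4.** *Let $r<m$ be a cluster size, and put $\mu_r=1/N+r^{d/2}T^{-d}$. Up to negligible terms,*

$$\mathrm{KL}\big(\Pi_r(g,p),\Pi_r(\varphi,p)\big)\le Cra_0b_0\mu_r,$$

$$\mathrm{KL}\big(\Pi_r(g,p),\Pi_r(g,\varphi)\big)\le Cra_0(b_0+ra_0)\mu_r.$$

*Proof.* Note that $r\le T^2$ and $ra_0L^2\le1$. Under a reference measure, let

$$W\sim N\big(0,\tfrac1{2r}I\big),\qquad V\sim N\big(0,(1-\tfrac1{2r})I\big),\qquad Y_1,\dots,Y_r\sim N(0,I)$$

be independent. All expectations in this proof refer to that measure.

If the law of $(V,W)$ is multiplied by $1+\zeta(V+W)$, then $u=V+W$ has density $g$. Generate the cluster from this $u$ and reveal $V$, which can only increase the divergences. The law of $(V,x_1-V,\dots,x_r-V)$, relative to the reference law of $(V,Y_1,\dots,Y_r)$, has density

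$$\mathcal L_{\zeta,\eta}=E_W\Big[(1+\zeta(V+W))\prod_{i=1}^rl_\eta(Y_i,W)\Big],\qquad l_\eta(y,w)=e^{w\cdot y-|w|^2/2}(1+\eta(y-w)).$$

By Jensen's inequality, $EW=0$, and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\mathcal L_{\zeta,\eta}\ge\tfrac12\exp\Big\{-\tfrac d4+\sum_iE_W\eta(Y_i-W)-ra_0L^2\Big\}\ge c_0.$$

Here $E_W\eta(y-W)$ is negligible, because $e^{-|t_j|^2/(4r)}\le e^{-L^4/4}$. The same lower bound holds if $\zeta$ or $\eta$ is replaced by zero. Since KL is at most the chi-squared divergence, it suffices to bound $E(\mathcal L_{\zeta,\eta}-\mathcal L_{0,\eta})^2$ and $E(\mathcal L_{\zeta,\eta}-\mathcal L_{\zeta,0})^2$.

Let $\Theta(y)=N^{-1}\sum_j\cos(t_j\cdot y)$. Every non-zero frequency of the form $t_j$ or $t_j\pm t_{j'}$ has length at least $L/2$. Hence, for $Z=V$ or $Z=Y_1$, up to negligible terms and uniformly in $w,w'$,

$$Eh_\omega(Z+w)=0,\qquad Eh_\omega(Z+w)h_\omega(Z+w')=\Theta(w-w').$$

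For $\eta_1,\eta_2\in\{0,\eta\}$, completing the square gives

$$E\,l_{\eta_1}(Y_1,w)\,l_{\eta_2}(Y_1,w')=e^{w\cdot w'}E\big[(1+\eta_1(Y_1+w'))(1+\eta_2(Y_1+w))\big].$$

Let $W'$ be an independent copy of $W$, and evaluate $\Theta$ at $W-W'$. Since $Ee^{rW\cdot W'}=(4/3)^{d/2}$, we obtain, up to negligible terms,

$$\begin{aligned}E(\mathcal L_{\zeta,\eta}-\mathcal L_{0,\eta})^2&=E\big[e^{rW\cdot W'}\,b_0\Theta\,(1+a_0\Theta)^r\big],\\ E(\mathcal L_{\zeta,\eta}-\mathcal L_{\zeta,0})^2&=E\big[e^{rW\cdot W'}(1+b_0\Theta)\{(1+a_0\Theta)^r-1\}\big].\end{aligned}\tag{20}$$

Because $|\Theta|\le1$ and $ra_0\le1$, the factors multiplying the exponential are respectively

$$b_0\Theta+O(ra_0b_0\Theta^2)\qquad\text{and}\qquad ra_0\Theta+O\big(ra_0(b_0+ra_0)\Theta^2\big).$$

Now $4W\cdot W'=|W+W'|^2-|W-W'|^2$, and $W+W'$ is independent of $W-W'$. Under the probability measure weighted by $e^{rW\cdot W'}$, the difference $W-W'$ is therefore $N(0,\frac2{3r}I)$. Write $E_*$ for expectation under this measure. Then $E_*\Theta=N^{-1}\sum_je^{-|t_j|^2/(3r)}$ is negligible. Since $|t_j+t_{j'}|\ge|t_j-t_{j'}|$,

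$$E_*\Theta^2\le\frac1{N^2}\sum_{j,j'}e^{-|t_j-t_{j'}|^2/(3r)}\le\frac CN\Big(1+\frac{J\sqrt r}{L^2T}\Big)^d\le C\mu_r.$$

Substituting in (20) proves the lemma. ∎

Since $R_1n^-(m)\le N$ and $R_1q(m)\le T^d$, we have

$$\sum_{n_c<m}n_ca_0b_0\mu_{n_c}=NR_0\Big\{\frac{n^-(m)}N+\frac{q(m)}{T^d}\Big\}\le\frac{2NR_0}{R_1}\le\frac{2N}{Q}.\tag{21}$$

Also $\int\varphi h_\omega^2\le2$, so $\mathrm{KL}(g,\varphi)\le2b_0$ and $\mathrm{KL}(p,\varphi)\le2a_0$. There are two cases.

*Case 1: $k(m)=0$ or $a/k(m)\ge b/n^+(m)$.* Take $a_0=a/Q$ in (19). Fix $p$, vary $g$, and compare each sample law with that under $(\varphi,p)$. By Lemma 4 and (21), the clusters with $n_c<m$ contribute $O(N/Q)$ to the divergence. Each remaining cluster contributes at most $2b_0$, as is seen by revealing $u_c$. Since $R_1k(m)\le2a$, their total is at most

$$2k(m)b_0=2k(m)NR_0Q/a\le4N/Q.$$

*Case 2: $k(m)\ge1$ and $a/k(m)<b/n^+(m)$.* Since $n^+(m)\ge mk(m)$, we have $b>ma$. Take $b_0=b/Q$ in (19), so that $ma_0\le b_0$. Fix $g$, vary $p$, and compare with $(g,\varphi)$. By Lemma 4 and (21), the small clusters again contribute $O(N/Q)$. Revealing the errors, and using $R_1n^+(m)\le2b$, the others contribute at most

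$$2n^+(m)a_0=2n^+(m)NR_0Q/b\le4N/Q.$$

In either case there are $|\Omega|\ge e^{N/8}/2$ sample laws, each within divergence $CN/Q$ of one fixed law. By Fano's inequality (see Tsybakov (2009)), every rule for choosing among them has average error probability at least

$$1-\frac{CN/Q+\log2}{\log|\Omega|}\ge\frac12,$$

since $N\ge L$. The squared separation is $c_0R_0$, so the minimax risk is at least a constant times $R_0$. Finally, $R\lesssim R_0$. This completes the proof of Theorem 2. ∎

## 4. COMPARISON OF DESIGNS

How much does the choice of cluster sizes matter? We compare designs with the same total sample size $n$. Throughout, (A1)–(A3) are assumed, $R^*$ is the minimax IMSE, and $\approx$ denotes equality up to powers of $\log n$.

### Corollary 2

*For an independent sample, that is, when every $n_c=1$,*

$$R^*\approx n^{-1+d/(2d+2s)}.\tag{22}$$

*Under every design, (22) is also a lower bound, up to logarithms, for the maximum IMSE of any estimator $\sum_c\sum_jK_c(\cdot-x_{cj})$ with non-random $K_c\in L^2$.*

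### Proof

For $m=1$, the last term of (10) is at most $2/n$. For $m>1$, the minimum is $\min\{ab,\sqrt{ab/n},T^d/n\}$, and $ab$ increases to $T^{-2s}$ as $m\downarrow1$. The best $T$ is $n^{1/(2d+2s)}$, which gives (22).

The bias of the kernel-type estimator is unchanged if its $n$ arguments are made independent. Two terms from one cluster have covariance $\operatorname{Var}(E[K_c(x-x_{c1})\mid u_c])\ge0$. Its risk is therefore at least that of an estimator based on an independent sample. ∎

Thus no non-random choice of kernels, window widths or cluster weights can produce the gains below.

### Corollary 3

*Let $\beta\ge1$, and let all clusters have size $\bar n$. Then*

$$R^*\approx\frac1k+\frac1n\Big(\frac n{\bar n^{\,s}}\Big)^{d/(2d+2s)}.$$

*The right side is smallest in order when $\bar n$ is of order $n^{d/(2d+2s+ds)}$, and then $R^*\approx n^{-1+d/(2d+2s+ds)}$.*

### Proof

Since $\beta\ge1$, we have $a=T^{-2\beta}$ in (10). The values $m\le\bar n$ contribute between $1/k$ and $2/k$. For $m>\bar n$, write $T=y\sqrt{\bar n}$ with $y>1$, and put $z=n/\bar n^{\,s}$. The minimum in (10) is then

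$$n^{-1}\min\{zy^{-2s},\sqrt z\,y^{-s},y^d\}.$$

Its supremum is $n^{-1}z^{d/(2d+2s)}$ if $z>1$, and at most $1/n$ otherwise. Balancing the two terms gives the last statement. ∎

### Corollary 4

*Let $\beta\ge1$, and use the design (9) with $\gamma>1$. Then (22) holds with $d$ replaced by*

$$d_\gamma=\min(d,\nu),\qquad\nu=2\max\{0,\ \gamma-\min(\beta,\alpha+1)\}.$$

*In particular, the parametric rate is missed by a power of $n$ whenever $\gamma>\min(\beta,\alpha+1)$.*

### Proof

The value $m=1$ contributes $O(1/n)$ to (10). At least half of the clusters are singletons, so $q(m)\ge n^-(m)\ge c_0n$ for $m>1$.

If $k(m)\ge1$, then $k(m)\ge c_0nm^{-\gamma}$ and $n^+(m)\ge c_0nm^{1-\gamma}$. The fourth term of (10) is then at most $CT^\nu/n$. If $k(m)=0$, then $T^{2\gamma}\ge c_0n$, and the first term is at most $T^{-2\beta}\le CT^\nu/n$. Hence

$$R\le C\sup_{T\ge1}\min\{T^{-s}n^{-1/2},\,T^{d_\gamma}/n\}=Cn^{-1+d_\gamma/(2d_\gamma+2s)}.$$

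If $d_\gamma=0$, the reverse bound is $R\ge1/n$. Otherwise take $T=n^{1/(2d_\gamma+2s)}$ and $m=T^2$. From $k(j)\le nj^{-\gamma}$ we obtain

$$n^+(m)\le Cnm^{1-\gamma},\qquad q(m)\le C\sum_{j<m}j^{d/2}k(j)\lesssim n\max(1,m^{1+d/2-\gamma}).$$

Since $\nu\le2\gamma-2$, all four terms of (10) are at least $T^{d_\gamma}/n$, up to logarithms. ∎

### Corollary 5

*Under the Zipf design $n_c=\lfloor k/c\rfloor$, we have $R^*\approx1/n$ for every $d$ and all $\alpha,\beta\ge0$ with $\alpha+\beta>0$.*

### Proof

If $m\le k$, then $k(m)\ge k/(4m)$ and $n^+(m)\ge k/4$. Since $a\le1/m$, the fourth term of (10) is at most $8/k$. If $m>k$, the first term is at most $1/k$. Thus $1/k\le R\le8/k$, while $k\le n\le k(1+\log k)$. ∎

Table 1 evaluates these rates when each component density has two derivatives.

**Table 1.** Exponent $\upsilon$ in $R^*\approx n^{-\upsilon}$, for $\alpha=\beta=2$

| Design | $d=1$ | $d=2$ | $d=5$ | $d=10$ |
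|---|---|---|---|---|
| Independent sample | 0.900 | 0.833 | 0.722 | 0.643 |
| Power law, $\gamma=3$ | 0.900 | 0.833 | 0.833 | 0.833 |
| Best equal cluster size | 0.929 | 0.900 | 0.868 | 0.853 |
| Power law, $1<\gamma<2$ | 1 | 1 | 1 | 1 |

The last row is attained by the estimator (5), with no logarithmic factor.

## 5. CONCLUSION

In the error components model, cluster labels reveal how an observation splits into two independent parts. This information can be worth more than the precision lost through correlation. The many smaller clusters determine the coarse shape of the density, and a few large ones determine its fine detail. Under (A1)–(A3), formula (10) measures this trade-off for every design, and suitable unequal sizes remove the non-parametric loss in rate.

The gain rests on additivity, on a common error distribution, and on cluster sizes that are unrelated to the data. Theorem 2 leaves logarithmic factors and constants undetermined, so it does not quantify the gain from clusters of a fixed size. Its estimator requires knowledge of the class and an exhaustive search, whereas the estimator of Theorem 1 is explicit. Whether the rate (10) can always be attained by a computationally efficient method remains open.
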